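\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{hypothesis}{Hypothesis}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{The Computational Complexity of Discovering\\ Novel Sample Types of Generative Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An interpretable comparison of two generative models should exhibit the sample types that one model produces more often than the other. Spectral methods for this \emph{differential clustering} task are justified for mixtures of tight, well-separated modes. We study the task for arbitrary data in arbitrary dimension, where a sample type is a Gaussian window around a center. We show that the clusters of all types with frequency at least $\alpha$ and relative excess at least $\gamma$ can be listed in time $\exp(\widetilde O(\gamma^{-1/2}))$, and in time $\alpha^{-O(\log(1/\alpha))}$ for fixed $\gamma$. Both exponents are optimal under Gap-ETH. We then consider locating the \emph{most} novel type, which amounts to maximizing a kernel witness function. We solve this problem to additive error $\epsilon$ in time $\exp(\widetilde O(\epsilon^{-3/5}))$, and show that $\exp(\epsilon^{-4/7+o(1)})$ time is necessary under a noisy 3-XOR hypothesis. Locating the best prototype is therefore strictly harder than listing novel clusters. The algorithms rest on a new method for the global maximization of smooth two-layer networks.
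\end{abstract}

\section{Introduction}
A numerical score can rank generative models, but it does not say how they differ. Zhang, Li and Farnia \cite{ken} therefore posed the differential clustering task: from a test model $P$ and a reference model $Q$, discover the sample types that are more than $\eta$ times as frequent in $P$ as in $Q$. Their Kernel-based Entropic Novelty (KEN) framework reads these types from the positive eigenspace of the difference $\Lambda=C_{\mathbf X}-\eta C_{\mathbf Y}$ of the kernel covariance matrices.

The link between eigenvalues and sample types is proved in \cite{ken} for mixtures whose components are much narrower than the kernel bandwidth and much farther apart than it. Embeddings of real data need not look like this. That work also asks for tight complexity bounds for novelty evaluation. Here we address the computational question for the task itself: how hard is it to discover novel sample types when nothing is assumed about the two models?

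We represent a sample type by a Gaussian window around a center $z$. Its frequencies $f_P(z)$ and $f_Q(z)$ are defined for all distributions. Its excess frequency $w(z)=f_P(z)-\eta f_Q(z)$ is the quadratic form of $\Lambda$ at the feature vector of $z$, so the spectral method is a relaxation of the search for such types.

Our first two theorems determine the cost of listing the novel clusters. For types of frequency $\alpha$ that exceed the threshold $\eta$ by a fixed factor, the cost is $\alpha^{-\Theta(\log(1/\alpha))}$. When the factor is $1+\gamma$ and $\gamma\to0$, it is $\exp(\widetilde\Theta(\gamma^{-1/2}))$.

Our next two theorems concern the center with the largest excess frequency. Exhaustive search in the span of a sample finds it to error $\epsilon$ in time $\exp(\widetilde O(\epsilon^{-2}))$. We reduce the exponent from $2$ to $3/5$. In view of the listing results one might expect the true exponent to be $1/2$, but we show that it is at least $4/7$ if noisy 3-XOR is as hard as conjectured. To summarize, the contributions are:
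\begin{itemize}[leftmargin=*]
\item Algorithms for differential clustering that need no mixture, separation or low-dimension assumption,
\item Matching lower bounds, under Gap-ETH, in the frequency and in the excess of a type,
\item An $\exp(\widetilde O(\epsilon^{-3/5}))$-time algorithm for the most novel type, which also maximizes any norm-bounded smooth two-layer network over a Euclidean ball,
\item A conditional lower bound with exponent $4/7$ that separates the two tasks.
\end{itemize}

\section{Related Work}
\textbf{Interpretable comparison of distributions.} The FINC method \cite{finc} accelerates the eigendecomposition of \cite{ken} with random features, and its guarantees concern that eigendecomposition. For $\eta=1$, $w$ is the witness function of the maximum mean discrepancy \cite{mmd}. Its extreme points are used for model criticism and as interpretable test locations \cite{lloyd,jit}, and are usually sought by local optimization.

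\noindent\textbf{Mode finding.} The closest algorithmic results concern the highest mode of a single kernel density estimate \cite{lee,luo}. They achieve relative error $\epsilon$ in time $\exp(\epsilon^{-2}\polylog(n/\epsilon))$. They rely on Lipschitz extension and mean shift, which require positive weights. For a difference of two density estimates in high dimension, we know of no published bound better than the exhaustive search mentioned above.

\noindent\textbf{Polynomial optimization.} Our proofs use several known ideas. These are enumeration of a top eigenspace \cite{bbhksz}, contraction of a cubic form with a random vector \cite{kn}, the Gaussian shift behind the dual Sudakov inequality \cite{lt}, quartic penalties in hardness proofs \cite{mk}, and discrepancy bounds for sparse random structures \cite{fks}. Noisy 3-XOR was linked to tensor problems in \cite{bm}. That semidefinite programming can find local minima of cubic polynomials \cite{az} suggested looking beyond quadratic models. The balancing scheme of Section~\ref{sec:comp} and its two bounds on the cubic term are, to our knowledge, new.

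\section{Preliminaries}
\subsection{Sample Types and Differential Clustering}
Let $P,Q$ be distributions on $\R^d$, and write $|\cdot|$ for the Euclidean norm. After rescaling the data, the window centered at $z$ is $k(x,z)=\exp(-|x-z|^2/2)$. Define
\[
f_P(z)=\E_P\,k(X,z),\qquad f_Q(z)=\E_Q\,k(Y,z),\qquad w(z)=f_P(z)-\eta f_Q(z).
\]
If $\phi$ is the feature map of the Gaussian kernel $\sqrt k$ and $\Lambda=\E_P\,\phi\phi^\top-\eta\,\E_Q\,\phi\phi^\top$, then $w(z)=\phi(z)^\top\Lambda\phi(z)$. For tight, well-separated modes, $f_P$ and $f_Q$ at a mode's mean approximate that mode's two weights.

\begin{definition}
A center $z$ is \emph{novel} if $f_P(z)>\eta f_Q(z)$. For $\alpha,\gamma\in(0,1]$, it is \emph{$(\alpha,\gamma)$-novel} if $f_P(z)\ge\alpha$ and $f_P(z)\ge(1+\gamma)\eta f_Q(z)$. Its \emph{cluster} is the distribution $P_z(\mathrm dx)=k(x,z)P(\mathrm dx)/f_P(z)$.
\end{definition}
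We treat $\eta\ge1$ as a constant and set $L=1+\log((1+\eta)/\alpha)$. A pair of \emph{datasets} is a pair $P,Q$ given explicitly by $n$ weighted points in total.

\subsection{Computational Model and Hardness Assumptions}
Algorithms are randomized. We count real arithmetic, eigendecomposition and the solution of bounded, strictly feasible semidefinite programs as exact polynomial-time operations. The upper bounds are unconditional. The lower bounds use the following hypotheses.

\begin{hypothesis}[Randomized Gap-ETH \cite{dinur,mr}]\label{h:eth}
There are $\kappa,c_0>0$ such that no $2^{c_0m}$-time algorithm distinguishes satisfiable 3-CNF formulas on $m$ variables from formulas in which every assignment violates at least a $\kappa$ fraction of the clauses.
\end{hypothesis}

\begin{hypothesis}[Noisy 3-XOR]\label{h:xor}
Draw $N=\lceil m^{3/2}\rceil$ independent uniform ordered triples $(a,b,c)$ of distinct elements of $[m]$. In the null model, each receives an independent uniform sign. In the planted model, $\zeta\in\{\pm1\}^m$ is uniform, and each sign independently equals $\zeta_a\zeta_b\zeta_c$ with probability $(1+\delta)/2$, where $\delta=m^{-1/4}\log^9m$. For every $\iota>0$, no $\exp(m^{1-\iota})$-time algorithm distinguishes the models with error probability at most $0.1$.
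\end{hypothesis}
Hypothesis~\ref{h:xor} is one point on the conjectured running-time curve $\exp(\widetilde\Theta(m^3/(N\delta^2)^2))$. See \cite{rrs,bh,mao} for background, and Appendix~\ref{app:xor} for low-degree evidence at these parameters.

\section{Differential Clustering for General Distributions}
\subsection{Listing the Novel Clusters}
The first theorem gives a list with no false discoveries that represents every sufficiently novel type. All proofs are in the Appendix.

\begin{theorem}\label{t:list}
Fix $\theta\in(0,1/2]$. Given datasets $P,Q$ and $\alpha,\gamma\in(0,1]$, one can compute in time
\[
\poly(n,d)\cdot\exp\Bigl(\min\Bigl\{O\bigl(L^2/\gamma^2\bigr),\ \gamma^{-1/2}\,\polylog\frac{2n}{\alpha\gamma}\Bigr\}\Bigr)
\]
a list of novel centers with the following property. For each $(\alpha,\gamma)$-novel $z^*\in\R^d$, with probability at least $0.99$ some listed $\hat z$ satisfies $\mathrm{TV}(P_{\hat z},P_{z^*})\le\theta$.
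\end{theorem}

\begin{theorem}\label{t:eth}
Fix $\eta>1$ and assume Hypothesis~\ref{h:eth}. For some $c>0$, no algorithm with running time $\poly(n,d)\exp(cL^2/\sqrt\gamma)$ distinguishes datasets that have an $(\alpha,\gamma)$-novel center from datasets that have no novel center. This remains true if $\gamma=1$. It also remains true if $\alpha$ is a small constant and $n=\poly(1/\gamma)$.
\end{theorem}

Thus the logarithm of the optimal running time is $\Theta(L^2)$ for fixed $\gamma$ and $\widetilde\Theta(\gamma^{-1/2})$ for fixed $\alpha$. In particular, no statistic computable in time $\poly(n,d,1/\alpha)$, including the spectrum of $\Lambda$, can detect in general whether a type of frequency $\alpha$ exceeds the threshold by a factor of two.

\subsection{Locating the Most Novel Sample Type}
A center returned by Theorem~\ref{t:list} selects the right samples, but in high dimension it may lie far from them. A center with large $w$ must lie near the data, so it can serve as a prototype. The next theorem finds the best such center for the underlying distributions.

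\begin{theorem}\label{t:proto}
For arbitrary distributions $P,Q$ on $\R^d$ and $\epsilon\in(0,1/2]$, there is an algorithm that uses $O(\epsilon^{-2})$ samples and time $d\cdot\exp\bigl(\epsilon^{-3/5}\polylog(1/\epsilon)\bigr)$ and, with probability at least $0.98$, returns $\hat z$ with $w(\hat z)\ge\sup_zw(z)-\epsilon$.
\end{theorem}

\begin{theorem}\label{t:xor}
Fix $\eta>1$ and assume Hypothesis~\ref{h:xor}. For every $c<4/7$, no algorithm finds such a $\hat z$ for given datasets in time $\poly(n,d)\exp(\epsilon^{-c})$.
\end{theorem}

A center with $w(z)\ge\epsilon$ is $(\epsilon,\epsilon)$-novel, so Theorem~\ref{t:list} lists its cluster with exponent $1/2$. Since $4/7>1/2$, the two tasks have different complexities.

\section{Computation of the Novel Centers}\label{sec:comp}
Both tasks reduce to maximizing a two-layer network
\[
F(z)=\sum_{i=1}^n\mu_i\,\psi_i(\ip{x_i}{z}),
\]
where $\mu$ is a probability vector, $|x_i|\le1$, and the $\psi_i\in C^4(\R)$ satisfy $|\psi_i^{(j)}|\le1$ for $1\le j\le4$. We assume that the $\psi_i$ and their derivatives can be evaluated. Define the seminorms
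\[
\|v\|_r=\Bigl(\sum_i\mu_i|\ip{x_i}{v}|^r\Bigr)^{1/r},\qquad\|v\|_\infty=\max_{1\le i\le n}|\ip{x_i}{v}|.
\]

\begin{theorem}\label{t:ridge}
Let $\epsilon,\theta\in(0,1/2]$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item In time $d\cdot\exp\bigl(\epsilon^{-1/2}\poly(\theta^{-1}\log(2n/\epsilon))\bigr)$ one can compute a list such that, for each $|z^*|\le1$, with probability at least $0.99$ some listed $z\in\R^d$ has $F(z)\ge F(z^*)-\epsilon$ and $\|z-z^*\|_\infty\le\theta$.
\item In time $d\cdot\exp\bigl(\epsilon^{-3/5}\polylog(2n/\epsilon)\bigr)$ one can compute, with probability at least $0.99$, a point $|z|\le1$ with $F(z)\ge\max_{|v|\le1}F(v)-\epsilon$.
\end{enumerate}
\end{theorem}

Algorithm~\ref{alg} guesses the projection $p$ of the target $z^*$ on a small subspace, leaving an unknown residual $u$. If the reflected point $p-u$ is nearly as good as $p+u$, then the odd Taylor terms can be ignored, and a semidefinite program finds a point of nearly the same value. Each round halves a bound on $F(p+u)-F(p-u)$. This requires the cubic Taylor term to be small in a metric read from the dual program. The main step is to show that a large cubic term can be turned into a point that beats the target.

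\begin{algorithm}[h]
\caption{One run of the balancing scheme (details in Appendix~\ref{app:ridge})}\label{alg}
\begin{algorithmic}[1]
\State Guess $z^*$ along the top eigenvectors of $\sum_i\mu_ix_ix_i^\top$, then along data vectors until $\|u\|_\infty$ is small.
\For{$\Delta=1,\frac12,\frac14,\dots$, ending with the first $\Delta\le\epsilon/2$}
\State Solve and round a semidefinite program for the quadratic term at $p$. Form a metric $G$ from its dual.
\State Guess coordinates until the cubic term is small in $G$, or list points that exploit it.
\State Guess the cubic term's contraction with $u$. Use it to guess coordinates until $F(p+u)-F(p-u)\le\Delta$.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Conclusion}
Differential clustering can be solved without assumptions on the modes, and under Gap-ETH we determined its cost in the frequency and in the excess of a type. Finding the most novel prototype also takes subexponential time in $1/\epsilon$, with a strictly larger exponent under the noisy 3-XOR hypothesis.

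\section{Limitations}
We did not determine the exact exponent of the prototype problem: it lies between $4/7\approx0.571$ and $3/5$. The lower bounds are conditional and are stated for $\eta>1$. Theorem~\ref{t:list} concerns the given datasets, whereas Theorem~\ref{t:proto} concerns the underlying distributions. The algorithms have large logarithmic factors in the exponent and are not proposed as practical methods. We report no experiments.

\appendix
\section{Appendix: Proofs}
Theorems~\ref{t:list} and~\ref{t:proto} use Theorem~\ref{t:ridge}, whose proof is independent of the others. We need two Gaussian facts. First, if $g\sim\mathcal N(0,\tau I)$ and $\mathcal K=-\mathcal K$, then symmetrizing the density ratio gives
\begin{equation}\label{e:shift}
\Pr[g-v\in\mathcal K]\ge e^{-|v|^2/(2\tau)}\Pr[g\in\mathcal K].
\end{equation}
Second, let $A_j$ be symmetric matrices of size at most $n$ with $\sum_jA_j^2\preceq\nu^2I$, and let $g_j$ be independent standard Gaussians. Then \cite{tropp}
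\begin{equation}\label{e:series}
\Pr\Bigl[\bigl\|\textstyle\sum_jg_jA_j\bigr\|_\op>t\nu\Bigr]\le2ne^{-t^2/2}.
\end{equation}

\subsection{Proof of Theorem~\ref{t:list}}
Write $w=\sum_ia_ik(x_i,\cdot)$, where $a_i>0$ for test points, $a_i<0$ for reference points, and $\sum_i|a_i|=1+\eta$. Fix an $(\alpha,\gamma)$-novel $z^*$. Some test point lies within $\sqrt{2L}$ of $z^*$. We try each test point as the origin, so we may assume that this point is $0$. Put
\[
\nu_i(z)=|a_i|\exp\bigl(\ip{x_i}{z}-|x_i|^2/2\bigr)=e^{|z|^2/2}|a_i|k(x_i,z).
\]
Let $S\ge\alpha$ be the sum of $\nu_i(z^*)$ over test points. Then $\sum_i\nu_i(z^*)\le2S$ and $\sum_i\mathrm{sgn}(a_i)\nu_i(z^*)\ge\gamma S/2$. Both novelty and the cluster depend on the vector $\nu(z)$ only up to scale. We give two ways to generate candidates, and discard the candidates that are not novel.

\textbf{First bound.} Let $\bar\nu$ be $\nu(z^*)$ normalized to sum to one, so that $\sum_i\bar\nu_ie^{|x_i-z^*|^2/2}\le e^L$. For $v\sim\mathcal N(0,\tau I)$ and $\tau\le1/4$, Jensen's inequality gives
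\[
\E\sum_i\bar\nu_i\bigl(e^{\ip{x_i-z^*}{v}}-1\bigr)^2\le\sum_i\bar\nu_ie^{2\tau|x_i-z^*|^2}-1\le e^{4\tau L}-1.
\]
Take $\tau$ to be a small multiple of $\gamma^2\theta^2/L$. With probability at least $1/2$, both $v$ and $-v$ satisfy
\[
\sum_i\bigl|e^{-\ip{z^*}{v}}\nu_i(z^*+v)-\nu_i(z^*)\bigr|\le\gamma\theta S/4.
\]
Then $z^*+v$ is novel and its cluster is within $\theta$ of $P_{z^*}$. By \eqref{e:shift}, a draw from $\mathcal N(0,\tau I)$ is such a point with probability at least $\frac12e^{-L/\tau}$. Hence $\exp(O(L^2/\gamma^2))$ draws suffice.

\textbf{Second bound.} Choose $A=O(\sqrt{L+\log(1/\gamma)})$ with $A\ge10\sqrt{2L}$ and $(1+\eta)e^{-A^2/4}\le\alpha\gamma\theta/100$. Call $x_i$ \emph{near} if $|x_i|\le A$, and \emph{far} otherwise.

We first guess $z_0$ with $|z_0|\le|z^*|$ and $|\ip{x_i}{z^*-z_0}|\le1$ for all near points. Starting from the zero subspace, repeatedly adjoin a near point whose inner product with the residual of $z^*$ exceeds $1/2$ in absolute value. Each step lowers the squared residual by at least $1/(4A^2)$, so there are $O(A^4)$ steps. Let $z_0$ be the projection of $z^*$, with its orthonormal coordinates rounded toward zero to precision $1/\poly(A)$. There are $\exp(O(A^4\log(nA)))$ possibilities, and we try them all.

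Let $Z=\sum_{\rm near}\nu_i(z_0)\le2eS$. Put $\mu_i=\nu_i(z_0)/Z$ for near points and $\mu_i=0$ for far points. Fix a smooth compactly supported $\chi$ equal to $e^t$ on $[-2,2]$, with its first four derivatives bounded by $C$. Apply Theorem~\ref{t:ridge}(a) with
\[
\tilde x_i=\frac{x_i}{\max(A,|x_i|)},\qquad\psi_i(t)=\mathrm{sgn}(a_i)\frac{\chi(A^2t)}{CA^8},
\]
target $(z^*-z_0)/A$, accuracy $\gamma/(100CA^8)$ and closeness $\theta/(10A^2)$. For the resulting point $\hat v$, put $\hat z=z_0+A\hat v$.

Near points satisfy $|\ip{x_i}{\hat z-z^*}|\le\theta/10$, so all relevant arguments of $\chi$ lie in $[-2,2]$. The signed sum of their weights therefore drops by at most $\gamma Z/100\le0.06\gamma S$ from $z^*$ to $\hat z$. Far points satisfy $\ip{x_i}{z}\le|x_i|^2/4$ for $z\in\{z^*,\hat z\}$, so their total weight is at most $\gamma\theta S/100$ at both centers. Thus $\hat z$ is novel. The test weights change in $\ell_1$ by at most $(e^{\theta/10}-1+\theta/50)S\le\theta S$, which bounds the total variation distance by $\theta$. \qed

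\subsection{Proof of Theorem~\ref{t:eth}}
\textbf{From exponential sums to datasets.} Let $\Phi_\pm(z)=\sum_xb_x^\pm e^{\ip{x}{z}}$ be finite sums with $b_x^\pm\ge0$. Set
\[
Z_\pm=\sum_xb_x^\pm e^{|x|^2/2},\qquad M=\frac{Z_-}{\eta-1},\qquad Z=Z_++M.
\]
Give each $x$ the mass $b_x^+e^{|x|^2/2}/Z$ in $P$ and the mass $b_x^-e^{|x|^2/2}/(\eta Z)$ in $Q$. Put the remaining mass of both at a remote point $x_\infty$. Then
\begin{equation}\label{e:real}
\begin{aligned}
Zf_P(z)&=e^{-|z|^2/2}\Phi_+(z)+Mk(x_\infty,z),\\
Z\eta f_Q(z)&=e^{-|z|^2/2}\Phi_-(z)+(M+\eta Z_+)k(x_\infty,z).
\end{aligned}
\end{equation}
In particular, $Zw(z)\le e^{-|z|^2/2}(\Phi_+-\Phi_-)(z)$ everywhere. We take $|x_\infty|$ to be a large polynomial in $m$, so that its terms are negligible at the centers exhibited below. The numbers $b_x^\pm e^{|x|^2/2}$ may be rounded to $\poly(m)$ bits, downward for $\Phi_+$ and upward for $\Phi_-$, without affecting the arguments.

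\textbf{Reduction.} Given a formula on $m$ variables, let $V_C(Y)=\prod_{a\in C}(1\mp Y_a)/2$ be the polynomial that indicates on $\{\pm1\}^m$ that clause $C$ is violated. For a constant $K$, define
\[
H(Y)=\frac\kappa2-\mathop{\rm avg}_C\Bigl[V_C(Y)+K\sum_{a\in C}(Y_a^2-1)^2\Bigr].
\]
A satisfying assignment $s$ has $H(s)=\kappa/2$. For any $Y\in\R^m$, let $s$ be its sign vector and let $r=\max_{a\in C}|Y_a-s_a|$. Then $|V_C(Y)-V_C(s)|\le5(r+r^3)$ and $\sum_{a\in C}(Y_a^2-1)^2\ge\max(r^2,r^4)$. For $K$ large, $5(r+r^3)\le\kappa/4+K\max(r^2,r^4)$ for all $r\ge0$. So $H\le-\kappa/4$ on $\R^m$ in the unsatisfiable case.

Choose any $B\in[1,m^{1/4}]$ and put $t=B^2/\sqrt m\le1$. With $\sinh$ applied coordinatewise, $t^4H(\sinh(Bz)/t)$ is an exponential sum with $\poly(m)$ terms, frequencies $|x|\le4B$, and coefficients of total absolute value $O(1)$. Split it by the signs of the coefficients as $\Phi_+-\Phi_-$, add $1$ to both parts, and apply \eqref{e:real}. Then $Z=e^{O(B^2)}$. In the unsatisfiable case there is no novel center.

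In the satisfiable case take $z^*=s\operatorname{arsinh}(t)/B$. Then $|z^*|^2\le mt^2/B^2=B^2$, and $|\ip{x}{z^*}|\le4$ for every frequency $x$. Hence $1\le\Phi_\pm(z^*)=O(1)$ and $\Phi_+(z^*)-\Phi_-(z^*)=\kappa t^4/2$. So $z^*$ is $(\alpha,\gamma)$-novel with $\alpha=e^{-O(B^2)}$ and $\gamma=\Theta(t^4)$. It follows that
\[
L^2/\sqrt\gamma=O(B^4/t^2)=O(m),
\]
and the assumed algorithm contradicts Hypothesis~\ref{h:eth} when $c$ is small.

The choice $B=1$ makes $\alpha$ constant and $\gamma=\Theta(m^{-2})$. The choice $B=m^{1/4}$ makes the ratio $\Phi_+(z^*)/\Phi_-(z^*)$ at least a constant larger than one. Replacing $\Phi_\pm$ by a common constant power raises the ratio above $3$, which gives $\gamma=1$. This preserves the inequality $\Phi_+\le\Phi_-$ in the unsatisfiable case, the polynomial size, and the bound $L=O(B^2)$. \qed

\subsection{Proof of Theorem~\ref{t:proto}}
With $n$ samples from each model, $\sup_z|\widehat w(z)-w(z)|\le\|\widehat\Lambda-\Lambda\|_F$ and $\E\|\widehat\Lambda-\Lambda\|_F^2\le(1+\eta^2)/n$. For $n=O(\epsilon^{-2})$ the error is at most $\epsilon/4$ with probability $0.99$. It remains to maximize $\widehat w=\sum_ia_ik(x_i,\cdot)$ within $\epsilon/2$. We return the best of the candidates below.

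If $\sup\widehat w\le\epsilon/4$, a point far from all samples suffices. Otherwise a maximizer $z^*$ exists and lies within $O(\sqrt{\log(1/\epsilon)})$ of a sample. Try each sample as the origin, and try radii $\rho$ from a grid, so that $0<\rho^2-|z^*|^2\le\epsilon/8$ for one choice. On the unit ball define
\[
F_\rho(v)=\sum_ia_i\exp\Bigl(\rho\ip{x_i}{v}-\frac{|x_i|^2+\rho^2}{2}\Bigr)=e^{-\rho^2(1-|v|^2)/2}\,\widehat w(\rho v).
\]
As a function of $\ip{x_i/|x_i|}{v}\in[-1,1]$, the $i$th exponential has $j$th derivative at most $(\rho|x_i|)^je^{-(|x_i|-\rho)^2/2}=O((1+\rho)^8)$ for $0\le j\le4$. It extends to $\R$ with bounds of the same order. So Theorem~\ref{t:ridge}(b) applies after division by $\polylog(1/\epsilon)$. Since $F_\rho(z^*/\rho)\ge\widehat w(z^*)-\epsilon/16$, we obtain $|v|\le1$ with $F_\rho(v)\ge\widehat w(z^*)-\epsilon/8>0$. Then $\widehat w(\rho v)\ge F_\rho(v)$. \qed

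\subsection{Proof of Theorem~\ref{t:xor}}\label{app:xor}
Let the triples be $(a_e,b_e,c_e)$ with signs $s_e$, and put $S(y,y',y'')=\sum_es_ey_{a_e}y'_{b_e}y''_{c_e}$. Write $|y|_r$ for the $\ell_r$ norm. Apply \eqref{e:real} to the positive and negative parts of the exponential sum
\[
\Phi(z)=\frac{S(y,y,y)}{N}-\frac{|y|_4^4}{m},\qquad y=\sinh z.
\]
Here $Z=\Theta(1)$. In the planted model, the choice $y=\zeta/\sqrt m$ has $|z|\le1$, and $\Phi(z)\ge\frac\delta2m^{-3/2}-m^{-2}$ with high probability. Thus $\sup w=\Omega(m^{-7/4}\log^9m)$. We show that in the null model $\sup w=O(m^{-7/4}\log^8m)$ with high probability.

Consider three vectors in $\{0,\pm1\}^m$ whose support sizes are $k_1\le k_2\le k_3$, in any order of the arguments. Put $U=\sqrt{Nk_1k_2k_3}/m$. With high probability, simultaneously for all such vectors,
\[
|S|\lesssim(U+k_3)\log m,\qquad|S|\lesssim\frac{Nk_1k_2}{m^2}+k_2\log m,\qquad|S|\lesssim\frac{Nk_1}{m}.
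\]
The first is Bernstein's inequality, with variance at most $2Nk_1k_2k_3/m^3$, a union bound over $(2m)^{3k_3}$ choices, and $k_3\le m$. The second is a Chernoff bound on the number of triples that meet the two smaller supports in the corresponding positions, with a union bound over $m^{2k_2}$ choices. The third holds because every variable occurs $O(N/m)$ times. Since $\min(k_3,Nk_1k_2/m^2)\le U$, the three bounds give
\[
\frac{|S|}{N\log m}\lesssim\frac{U+\min(k_2,Nk_1/m)}{N}\lesssim m^{-7/4}(k_1k_2k_3)^{1/2}+m^{-11/8}(k_1k_2)^{1/4}k_3^{1/2}.
\]
Write a general vector as $y=\int_0^\infty\mathrm{sgn}(y)\mathbf 1\{|y|>t\}\,\mathrm dt$, coordinatewise. If $y_j^*$ are its magnitudes in decreasing order, H\"older's inequality gives, for $r\in\{2,4\}$,
\[
\int_0^\infty\#\{a:|y_a|>t\}^{1/r}\,\mathrm dt\le\sum_jj^{1/r-1}y_j^*\le(1+\log m)|y|_r.
\]
By trilinearity, $|S(y,y,y)|/N\lesssim\log^4m\,\bigl(m^{-7/4}|y|^3+m^{-11/8}|y|_4^2|y|\bigr)$. Subtracting $|y|_4^4/m$ and maximizing over the value of $|y|_4^2$ yields
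\[
\Phi(z)\le Cm^{-7/4}\log^8m\,(|y|^2+|y|^3).
\]
The power series of $\sinh^2$ has nonnegative coefficients, so $|y|\le\sinh|z|$. Hence $e^{-|z|^2/2}(|y|^2+|y|^3)$ is bounded, and the claim follows.

With $\epsilon=m^{-7/4}$, the value of $w$ at an $\epsilon$-maximizer distinguishes the two models. This takes time $\poly(m)\exp(m^{7c/4})$, contradicting Hypothesis~\ref{h:xor}. \qed

\medskip\noindent\emph{Evidence for Hypothesis~\ref{h:xor}.} Let $\varrho$ be the average of $\zeta_a\zeta_b\zeta_c$ over all triples, for uniform $\zeta$. The part of the likelihood ratio of degree at most $D$ in the signs has squared norm $\sum_{j\le D}\binom Nj\delta^{2j}\E\varrho^j$. Hypercontractivity gives $\E|\varrho|^j\le(Cj/m)^{3j/2}$, so this sum is $1+o(1)$ for $D=o(m/\log^{36}m)$.

\subsection{Proof of Theorem~\ref{t:ridge}}\label{app:ridge}
Restricting to the span of the $x_i$, we may assume $d\le n$. In case (b), let $z^*$ be a maximizer and set $\theta=1/2$. Write $F^*=F(z^*)$, and say that a point \emph{wins} if it satisfies the conclusion of the theorem. For a large absolute constant $C_0$, put $\beta=C_0\theta^{-1}\log(2n/\epsilon)$ and
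\[
\text{(a)}\ \ m=\lceil\beta^5\epsilon^{-1/2}\rceil,\ R=m^{-1/2};\qquad\text{(b)}\ \ m=\lceil\beta^5\epsilon^{-3/5}\rceil,\ R=m^{-1/3}.
\]
In both cases $R^2\ge1/m$ and $\epsilon_0:=\beta R^2/m\le\epsilon/\beta^7$. Taking $C_0$ large makes $\log(nm/\epsilon)/\beta$ as small as needed.

We describe a polynomial-time random run that lists a winning point with probability $\exp(-O(\beta^4m))$. Repeating it proves the theorem; in case (b) we return the best listed point of the ball. A \emph{guess} is a uniformly random choice. We analyze the event that all guesses are correct, and a run that exceeds the bounds below is stopped.

\textbf{Revealing a direction.} The run maintains a subspace $V$, initially $\R^d$, and a known point $p\perp V$, initially $0$. Let $u$ be the unknown projection of $z^*$ on $V$. To \emph{reveal} a vector, take its normalized projection $e$ on $V$, if this is nonzero. Guess $\ip{z^*}{e}$ rounded toward zero to a multiple of $e^{-\beta}/n$, add that multiple of $e$ to $p$, and replace $V$ by $V\cap e^\perp$. A guess is correct with probability at least $e^{-2\beta}$. At all times $|p+u-z^*|\le e^{-\beta}$ and $|p|^2+|u|^2\le1$.

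First reveal the top $m$ eigenvectors of $\sum_i\mu_ix_ix_i^\top$, whose trace is at most one. Here and below, we reveal all eigenvectors if there are fewer than $m$. From now on,
\begin{equation}\label{e:small}
\|v\|_2^2\le|v|^2/m,\qquad\|v\|_4^4\le\|v\|_\infty^2|v|^2/m\qquad(v\in V).
\end{equation}
Next, while some $i$ has $|\ip{x_i}{u}|>R$, guess it and reveal $x_i$. Each step lowers $|u|^2$ by at least $R^2$, so there are at most $m$ steps.

Call the state \emph{$\Delta$-balanced} if $\|u\|_\infty\le R$ and $F(p+u)-F(p-u)\le2\Delta$. The present state is $1$-balanced because $F$ is $1$-Lipschitz. We show that one round, started at a $\Delta$-balanced state, lists a winning point if $\Delta\le\epsilon/2$. Otherwise it either lists one or reaches a $\Delta/2$-balanced state.

Within a round, $p,u,V$ keep their initial values, and $p',u',V'$ denote the current ones. Taylor's theorem gives, for $v\in V$,
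\begin{equation}\label{e:taylor}
|F(p+v)-T(v)|\le\|v\|_4^4/24,\qquad T(v)=F(p)+\ell(v)+q(v)+c(v),
\end{equation}
where $\ell,q,c$ are known forms of degrees $1,2,3$, and $c(v)=\sum_ib_i\ip{x_i}{v}^3$ with $|b_i|\le\mu_i$. We use the same letters for the associated symmetric multilinear forms and matrices.

\subsubsection*{Step 1: the quadratic term}
List $p$. It wins if $|u|\le\epsilon/2$, so assume otherwise. Let $\rho^2=2$ in case (a) and $\rho^2=1-|p|^2$ in case (b), so that $\rho\ge|u|>\epsilon/2$. Solve the following program on $V$:
\[
s=\max\bigl\{\ip{q}{\Sigma}:\ \Sigma\succeq0,\ \mathrm{tr}\,\Sigma\le\rho^2,\ x_i^\top\Sigma x_i\le2R^2\text{ for all }i\bigr\}.
\]
It is strictly feasible. Duality gives $\lambda,\pi_i\ge0$ such that, with $\Pi=\sum_i\pi_ix_ix_i^\top$ restricted to $V$,
\[
B:=\lambda I+\Pi-q\succeq0,\qquad s=\lambda\rho^2+2R^2\sum_i\pi_i.
\]
Take a spectral decomposition $\sum_j\sigma_je_je_j^\top$ of the optimal $\Sigma$, and let $\xi=\sum_j\pm\sqrt{\sigma_j}e_j$ with independent random signs. Then $|\xi|\le\rho$, $|q(\xi)|\le1$ and $\E q(\xi)=s\ge0$. By Markov's and Hoeffding's inequalities, with probability at least $\epsilon_0/2-2ne^{-\beta/4}\ge\epsilon_0/4$,
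\[
q(\xi)\ge s-\epsilon_0,\qquad\|\xi\|_\infty\le\sqrt\beta R,\qquad\text{and hence}\quad\|\xi\|_4^4\le2\epsilon_0.
\]
List $p\pm\xi$. Both points satisfy the constraint on $z$ in the theorem, and their average value is at least $F(p)+s-2\epsilon_0$. On the other hand, balance and \eqref{e:taylor} give
\begin{equation}\label{e:bal}
F^*\le F(p)+q(u)+\Delta+2\epsilon_0,
\end{equation}
and $q(u)\le s$ because $uu^\top$ is feasible. So one of $p\pm\xi$ wins if $\Delta\le\epsilon/2$.

Assume from now on that neither wins. Then $\Delta>\epsilon/2$, and \eqref{e:bal} implies
\[
\Delta\ge s-q(u)=B(u)+\lambda(\rho^2-|u|^2)+\sum_i\pi_i\bigl(2R^2-\ip{x_i}{u}^2\bigr).
\]
All three terms are nonnegative, and the last is at least $R^2\sum_i\pi_i\ge\Pi(u)$. Therefore
\begin{equation}\label{e:dual}
B(u)+\Pi(u)\le\Delta,\qquad F^*\le F(p)+\lambda\rho^2+4\Delta,\qquad\text{and }\lambda\le\Delta\text{ in case (a)}.
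\end{equation}

Define $G$ by rounding the eigenvalues of $\max(1,\rho^{-2})I+(B+\Pi)/\Delta$ up to powers of two, and put $|v|_G^2=v^\top Gv$. Then
\[
|u|_G\le2,\qquad|v|\le\min(1,\rho)|v|_G,\qquad B+\Pi\preceq\Delta G.
\]
Since $\lambda\le1$ and $\sum_i\pi_i\le\Delta/R^2$, the eigenvalues of $G$ are at most $\poly(m/\epsilon)$. So $G$ has at most $\beta$ eigenspaces, and the rounding error has $G$-norm at most $e^{-\beta/2}$.

For the rest of the round, to reveal a vector or linear functional means to reveal its projections on all eigenspaces of $G$. Then $V'$ stays $G$-invariant, so $u'$ is the projection of $u$ on $V'$ in \emph{both} inner products. A revealed functional vanishes on the new $V'$. By Pythagoras' theorem,
\begin{equation}\label{e:drop}
\text{if }|\varphi(v)|\le A|v|_G\text{ on }V'\text{, then revealing }\varphi\text{ lowers }|u'|_G^2\text{ by at least }\varphi(u')^2/A^2.
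\end{equation}
Below, matrix and tensor norms, eigenvectors and Gaussian vectors refer to the $G$-inner product.

\subsubsection*{Step 2: the cubic term}
Reveal $\xi$, $\ell$ and $c(\xi,\xi,\cdot)$. For $a\in V'$, let $M(a)=\|c(a,\cdot,\cdot)\|_F^2$, where the bilinear form is restricted to $V'$. This is a positive semidefinite quadratic form with $\|M\|_\op\le1$, and it can only decrease when $V'$ shrinks. By the symmetry of $c$, we have $\sum_jc(e_j,\cdot,\cdot)^2\preceq M$ for every orthonormal family $(e_j)$ in $V'$. We now either list a winning point or shrink $V'$ until
\begin{equation}\label{e:flat}
\|M\|_\op\le m\Delta^2.
\end{equation}

\textbf{Case (b).} Let $y\in V'$ satisfy $|y|_G\le1$, and put $t^2=1-|y|^2/\rho^2\ge0$. The vectors $p,\xi,y$ are orthogonal in the Euclidean sense, so $p\pm t\xi+y$ lie in the unit ball. Average \eqref{e:taylor} over the two signs and use $\ell(y)=c(\xi,\xi,y)=0$:
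\[
F^*\ge F(p)+t^2q(\xi)+q(y)+c(y)-\tfrac13\bigl(\|\xi\|_4^4+\|y\|_4^4\bigr).
\]
Here $t^2q(\xi)+q(y)\ge t^2\lambda\rho^2-\epsilon_0+\lambda|y|^2-\Delta=\lambda\rho^2-\epsilon_0-\Delta$. With \eqref{e:dual}, this gives $c(y)\le6\Delta+\|y\|_4^4$. By homogeneity, every $y\in V'$ satisfies
\begin{equation}\label{e:hom}
c(y)\le7\Delta\bigl(|y|_G^4+\|y\|_4^4/\Delta\bigr)^{3/4}.
\end{equation}

We apply \eqref{e:hom} to a random vector whose third moment is proportional to $c$. Let $v_i\in V'$ represent $\ip{x_i}{\cdot}$ on $V'$ in the $G$-inner product. Then $|v_i|_G\le1$, and $\sum_i\mu_i\ip{v_i}{v_j}_G^2=\|v_j\|_2^2\le1/m$ for each $j$. Set
\[
y=\sum_i\mathrm{sgn}(b_i)\,R\,(N_i-\E N_i)\,v_i,\qquad N_i\sim\mathrm{Poisson}(|b_i|/R^2)\text{ independent}.
\]
The coefficient of $v_i$ has cumulants $0$, $|b_i|$, $Rb_i$ and $R^2|b_i|$ of orders one to four. Hence
\[
\E c(y)=R\sum_{i,j}b_ib_j\ip{v_i}{v_j}_G^3=R\,\mathrm{tr}M,\qquad\E|y|_G^4\le3+R^2\le4,\qquad\E\|y\|_4^4\le\frac3{m^2}+\frac{R^2}{m}\le\Delta.
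\]
Taking expectations in \eqref{e:hom} gives $\mathrm{tr}M\le35\Delta/R$. Reveal the functionals $\ip{e_j}{\cdot}_G$ for the top $m$ eigenvectors $e_j$ of $M$. Afterwards $\|M\|_\op\le35\Delta/(Rm)$. This proves \eqref{e:flat}, because $35/(Rm^2)=35m^{-5/3}\le\Delta$.

\textbf{Case (a).} By \eqref{e:dual}, $F^*\le F(p)+6\Delta$. For $y\in V'$ we have $\ell(y)=0$ and $q(y)\ge-\Delta|y|_G^2$. So one of $p\pm y$ wins whenever
\begin{equation}\label{e:win}
\|y\|_\infty\le\theta/2\qquad\text{and}\qquad|c(y)|\ge6\Delta+\Delta|y|_G^2+\|y\|_4^4.
\end{equation}
Suppose $\nu^2:=\|M\|_\op>m\Delta^2$. If fewer than $m$ eigenvalues of $M$ exceed $\nu^2/2$, reveal the corresponding functionals and repeat. This halves $\|M\|_\op$, so it happens at most $\beta$ times. Otherwise we construct a vector satisfying \eqref{e:win}.

Let $a$ be Gaussian with covariance $I/m$ on the span of the top $m$ eigenvectors, and let $X=c(a,\cdot,\cdot)$ on $V'$. By \eqref{e:series} and scalar Gaussian tail bounds, with probability at least $1/2$,
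\[
\tfrac12\le|a|_G^2\le2,\qquad\|a\|_\infty\le\sqrt{\beta/m},\qquad\|X\|_\op\le\nu\sqrt{\beta/m}.
\]
Then $\|X\|_F^2\ge\nu^2/4$, and the nuclear norm of $X$ is at most $\|a\|_1\le2/\sqrt m$. The eigenvalues of one sign carry at least half of $\|X\|_F^2$. Since $\sum_{j\le n}1/j\le\beta/8$, there are $J$ eigenvalues of that sign, of magnitude at least $\omega$, with $J\omega^2\ge\nu^2/\beta$. The operator and nuclear norm bounds then give
\[
J\ge m/\beta^2,\qquad\omega\ge\nu^2\sqrt m/(2\beta).
\]
Let $a'$ be Gaussian with covariance $I/J$ on the span of these $J$ eigenvectors. With probability at least $1/2$, we have $\frac12\le|a'|_G^2\le2$ and $\|a'\|_\infty\le\sqrt{\beta/J}$. Then $|c(a,a',a')|\ge\omega/2$. Put
\[
r=\max\bigl\{J^{-1/2},\ \beta^3\Delta/(\sqrt m\,\omega)\bigr\}.
\]
We have $\Delta/(m\nu^2)\le1/(m^2\Delta)\le2\beta^{-10}$. With the bounds on $J$, $\omega$ and $J\omega^2$, this shows for both terms of the maximum that $r^2\le\Delta J$ and $r\le\beta^{-3/2}$.

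Consider the three vectors $y_j=r\sqrt m\,a+jr\sqrt J\,a'$ for $j\in\{-1,0,1\}$, and list all $p\pm y_j$. We have $c(y_1)+c(y_{-1})-2c(y_0)=6r^3\sqrt m\,J\,c(a,a',a')$. So one of them, say $y$, satisfies
\[
|c(y)|\ge\tfrac34r^3\sqrt m\,J\omega\ge\tfrac34\beta^3\Delta r^2J.
\]
Also $\|y\|_\infty\le2r\sqrt\beta\le\theta/2$, $|y|_G^2\le8\beta^2r^2J$ and $\|y\|_4^4\le16\beta^2r^4\le16\beta^2\Delta r^2J$. Since $r^2J\ge1$, the threshold in \eqref{e:win} is at most $30\beta^2\Delta r^2J$. So a listed point wins.

\subsubsection*{Step 3: halving the imbalance}
Let $p_2,u_2,V_2$ be the state in which \eqref{e:flat} holds. Restrict all contractions $c(v,\cdot,\cdot)$ to $V_2$. Draw $g\sim\mathcal N(0,I/(\beta^2m))$ on $V_2$. By \eqref{e:series}, the symmetric set $\{v:\|c(v,\cdot,\cdot)\|_\op\le\Delta/1000\}$ contains $g$ with probability at least $1/2$. By \eqref{e:shift}, it contains $g-u_2$ with probability at least $\frac12e^{-2\beta^2m}$. Assume that it does.

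At any later time, $p'-p_2$ equals $u_2-u'$ up to rounding. So the \emph{known} matrix $X=c(g-(p'-p_2),\cdot,\cdot)$ satisfies
\begin{equation}\label{e:hess}
\|X-c(u',\cdot,\cdot)\|_\op\le\Delta/500.
\end{equation}
Put $h=p'-p$, which equals $u-u'$ up to rounding. Thus $|h|\le1$ and $|h|_G\le3$. Repeatedly guess the first case below that applies, and stop when none does.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \emph{$\|u'\|_\infty>R$.} Guess an index attaining the maximum and reveal $x_i$.
\item \emph{$\nabla T(h)[u']>\Delta/8$.} Reveal $\nabla T(h)$. For $v\in V'$ we have $\ell(v)=0$ and $\ip{h}{v}=0$, so
\[
\nabla T(h)[v]=2(\Pi-B)(h,v)+3c(h,h,v).
\]
The first term is at most $6\Delta|v|_G$ in absolute value. Since (i) fails, $\|h\|_\infty\le3R$, and \eqref{e:small} gives $|c(h,h,v)|\le3R|v|_G/m$. As $R/m\le\Delta/R\le\sqrt m\,\Delta$, the functional has norm $O(\sqrt m\,\Delta)$ on $V'$.
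\item \emph{$c(u')>\Delta/8$.} Then $\|c(u',\cdot,\cdot)\|_\op\ge\Delta/32$. Let $a$ be a unit eigenvector of $X$ whose eigenvalue has the largest magnitude. By \eqref{e:hess}, $|c(u',a,a)|\ge\Delta/40$. Reveal $c(\cdot,a,a)$, which has norm at most $\sqrt m\,\Delta$ by \eqref{e:flat}.
\end{enumerate}
By \eqref{e:drop}, each case lowers $|u'|_G^2$ by $\Omega(1/m)$. This quantity is at most $4$, so the loop stops after $O(m)$ iterations. At that point $\|u'\|_\infty\le R$ and
\[
T(h+u')-T(h-u')=2\nabla T(h)[u']+2c(u')\le\Delta/2.
\]
The vectors $h\pm u'\in V$ have Euclidean norm at most $1$ and satisfy $\|h\pm u'\|_\infty\le4R$. By \eqref{e:small} and \eqref{e:taylor},
\[
F(p'+u')-F(p'-u')\le\Delta/2+2\epsilon_0\le\Delta.
\]
The new state is therefore $\Delta/2$-balanced.

\textbf{Success probability.} A round performs $O(\beta m)$ revealing operations. Each involves at most $\beta$ coordinates, and each coordinate is guessed correctly with probability at least $e^{-2\beta}$. The remaining guesses and random draws of the round succeed with probability $\exp(-O(\beta^2m))$. There are at most $\beta$ rounds, so a run lists a winning point with probability $\exp(-O(\beta^4m))$. \qed

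\end{document}
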